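\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Tc}{\mathscr{T}_{\rm com}}

\title{\bf Consensus over Connectivity- and Arc-Independent Random Graphs: One Short Proof of the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging over a random graph process is considered, in which each of $n$ nodes updates at time $k$ with probability $P_k$, independently, and with weights bounded below. Shi, Anderson and Johansson treated two models by two different arguments. In the first, the graphs have a spanning tree independently over time. In the second, the arcs of a fixed graph with a spanning tree appear independently over time. In both, these events have probability bounded below. We give one short, elementary proof that in both models global almost sure consensus holds if and only if $\sum_k P_k=\infty$. The proof follows two shrinking sets of nodes and uses no matrices. For the first model it improves the earlier sufficient condition, which required non-increasing $P_k$ and $\sum_k P_k^{n-1}=\infty$. The earlier bounds on the $\epsilon$-computation time also follow, except for two nodes with a single basic arc. There we show that the stated bound can fail, and we correct it by a constant factor.
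\end{abstract}

\section{Introduction}

Repeated local averaging is a basic way for a network to agree on a value, and it appears in models of opinion formation, distributed computation and coordination \cite{degroot,tba,jlm}. For deterministic switching graphs, convergence can be proved with products of stochastic matrices \cite{hajnal,jlm,cfn}, or by following the convex hull of the states \cite{moreau}. For independent, identically distributed random graphs, almost sure convergence was established in \cite{hatano,tj}.

Shi, Anderson and Johansson \cite{saj} weakened the independence asked of the graphs, and let each node skip its update at random. With $P_k$ the update probability at time $k$, they showed that $\sum_kP_k=\infty$ is the exact threshold for consensus over arc-independent graphs. For connectivity-independent graphs and non-increasing $P_k$ they obtained the sufficient condition $\sum_kP_k^{n-1}=\infty$, which they expected to be close to tight. Later work on random asynchronous updates \cite{cxcl,qca} allows zero self-weights and relies on coefficients of ergodicity. In \cite{cxcl} the weight matrix is fixed and the nonzero activation probabilities are bounded below. In \cite{qca} the general criterion concerns scrambling products over windows of fixed length. We know of no proof of the theorems of \cite{saj} other than the original one.

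In this paper both convergence theorems of \cite{saj} are derived from a single inequality that holds on every sample path. Under the connectivity and weight assumptions of \cite{saj}, recalled below, the two models turn out to have the same threshold.

\subsection{Problem Definition}

The model is that of \cite{saj}. Let $\mathrm V=\{1,\dots,n\}$ with $n\ge2$, and let $\mathrm G_k=(\mathrm V,\mathrm E_k)$, $k\ge0$, be random digraphs. The neighbor set $\mathrm N_i(k)$ consists of $i$ and all $j$ with $(j,i)\in\mathrm E_k$. Starting from $x(0)=x^0\in\mathbb R^n$, the states evolve by
\begin{equation}\label{alg}
x_i(k+1)=\chi_i(k)\sum_{j\in\mathrm N_i(k)}a_{ij}(k)x_j(k)+\big(1-\chi_i(k)\big)x_i(k),
\end{equation}
where $\chi_i(k)\in\{0,1\}$. Node $i$ \emph{updates} at time $k$ if $\chi_i(k)=1$. Let $\FF_k$ be the $\sigma$-algebra generated by the entire graph process, the states $x(0),\dots,x(k)$, and the trials $\chi_i(l)$ with $l<k$. There are two standing assumptions.

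\medskip
\noindent{\bf Assumption} {\it (Weights)} The weights, which may be random, satisfy $\sum_{j\in\mathrm N_i(k)}a_{ij}(k)=1$ and $a_{ij}(k)\ge\eta$ for all $j\in\mathrm N_i(k)$, where $\eta>0$ is a constant.

\medskip
\noindent{\bf Assumption} {\it (Trials)} The $\chi_i(k)$ are independent Bernoulli variables with deterministic means $P_k\in(0,1)$. They are independent of the graphs and the states, in the sense that $(\chi_i(l))_{i\in\mathrm V,\,l\ge k}$ is independent of $\FF_k$ for every $k$.

\medskip
Put $h(k)=\min_ix_i(k)$, $H(k)=\max_ix_i(k)$ and $\HH(k)=H(k)-h(k)$. New states are convex combinations of old ones, so $h$ is non-decreasing, while $H$ and $\HH$ are non-increasing.

\begin{definition}
Algorithm (\ref{alg}) achieves global almost sure (a.s.) consensus if $\HH(k)\to0$ a.s.\ for every $x^0$. For $0<\epsilon<1$, its $\epsilon$-computation time is
$$
\Tc(\epsilon)=\sup_{x^0:\ \HH(0)>0}\ \inf\Big\{k:\ \PP\big(\HH(k)\ge\epsilon\HH(0)\big)\le\epsilon\Big\}.
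$$
\end{definition}

\subsection{Main Results}

We begin with the impossibility result \cite[Theorem 1]{saj}, which holds for every graph process.

\begin{theorem}\label{thm:imp}
(i) Global a.s.\ consensus requires $\sum_kP_k=\infty$. Moreover,
$$
\Tc(\epsilon)\ge\sup\Big\{k:\ \sum_{i<k}\log(1-P_i)^{-1}\le\tfrac12\log\epsilon^{-1}\Big\}.
$$

\noindent(ii) Let $\sum_kP_k<\infty$, and let the graphs, weights and trials not depend on $x^0$. Then there is $p\in[0,1]$ such that $\PP(\HH(k)\to0)\ge p$ for all $x^0$, with equality for Lebesgue almost all $x^0$.

\noindent(iii) If $\sum_kP_k<\infty$ and all $a_{ii}(k)>1/2$, then $\PP(\HH(k)\to0)=0$ whenever $\HH(0)>0$.
\end{theorem}

A digraph is \emph{quasi-strongly connected} if it has a \emph{root}, that is, a node with a directed path to every other node. The two graph models of \cite{saj} are as follows, with a constant $0<q<1$.

\begin{itemize}
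\item[(C)] \emph{Connectivity-independence.} The events $\{\mathrm G_k\text{ is quasi-strongly connected}\}$, $k\ge0$, are mutually independent, and each has probability at least $q$.
\item[(A)] \emph{Arc-independence.} There is a deterministic quasi-strongly connected \emph{basic graph} $(\mathrm V,\mathcal E^\dag)$ with the following property. For every deterministic choice of arcs $e_k\in\mathcal E^\dag$, the events $\{e_k\in\mathrm E_k\}$, $k\ge0$, are mutually independent, and each has probability at least $q$.
\end{itemize}

Throughout, we write
$$
d=n-1,\qquad c=\frac12\Big(\frac{\eta q}{n}\Big)^{d}\le\frac14,\qquad \pi_k=1-(1-P_k)^n,\qquad S_k=\sum_{i<k}\pi_i .
$$
The main theorem covers both models and needs no monotonicity of $P_k$.

\begin{theorem}\label{thm:main}
Suppose (C) or (A) holds. Then for all $k$ and $x^0$,
\begin{equation}\label{rate}
\EE[\HH(k)]\le2e^{-cS_k/d}\,\HH(0).
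\end{equation}
Algorithm (\ref{alg}) achieves global a.s.\ consensus if and only if $\sum_kP_k=\infty$, and
\begin{equation}\label{time}
\Tc(\epsilon)\le\inf\Big\{k:\ S_k\ge\frac dc\log\frac2{\epsilon^2}\Big\}.
\end{equation}
\end{theorem}

This contains the convergence statements of \cite[Theorems 2 and 3]{saj}. The next result recovers their time bounds.

\begin{theorem}\label{thm:time}
(i) Suppose (C) holds and $P_{k+1}\le P_k$ for all $k$. Then
$$
\Tc(\epsilon)\le d\cdot\inf\Big\{M:\ \sum_{i<M}\log\Big(1-\frac{(q\eta)^{d^2}}2P_{(i+1)d^2}^{\,d}\Big)^{-1}\ge\log\epsilon^{-2}\Big\}.
$$

\noindent(ii) Suppose (A) holds, and put
$$
A=1-\Big(\frac{\eta q}{n}\Big)^{d|\mathcal E^\dag|},\qquad R=\frac{d\,|\mathcal E^\dag|}{\log A}\log\frac{A\epsilon^2}{n}.
$$
If $|\mathcal E^\dag|\ge2$, then $\Tc(\epsilon)\le\inf\{k:S_k\ge R\}$. If $|\mathcal E^\dag|=1$, which forces $n=2$, the same holds with $4R$ in place of $R$.
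\end{theorem}

Part (i) is the bound of \cite[Theorem 2]{saj}, with the leading factor $d^2$ reduced to $d$. Part (ii) is the bound of \cite[Theorem 3]{saj}. That bound is stated there with $R$ also when $|\mathcal E^\dag|=1$, and Example 2 shows that it is then false in general.

\subsection{Remarks}

The proof has two steps. First, $\HH$ contracts over $n-1$ steps as soon as, at each step, one graph event occurs and one designated node updates. Second, after deleting the steps at which no node updates, the designated node updates with probability at least $1/n$.

In \cite{saj}, model (C) is handled by finding a root that recurs among $(n-1)^2$ graphs and propagating estimates from it. Model (A) has a separate proof. It uses two coefficients of ergodicity, Hajnal's inequality, two lemmas on the graphs of matrix products, the second Borel--Cantelli lemma, and nested blocks of stopping times. A further argument then gives the computation time. None of these tools is needed here, and convergence and time are both read off from (\ref{rate}).

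Several ingredients are borrowed.
\begin{itemize}
\item A graph with a root has an arc entering at least one of any two disjoint nonempty sets. Counting arguments based on this fact are due to Moreau \cite{moreau} and to Charron-Bost, F\"ugger and Nowak \cite[Lemma 6]{cfn}, who use it to show that a product of $n-1$ such graphs is nonsplit.
\item Passing a bound down a spanning tree, with a loss of $\eta$ per step, is standard. See \cite[Proposition 1]{saj}, and \cite{spjj} for randomly activated arcs.
\item Deleting idle steps, and the bound $1/n$, come from the treatment of (A) in \cite[Section 3.2]{saj}.
\end{itemize}
The deterministic results do not apply directly, because the arcs actually used at a step contain no spanning tree unless at least $n-1$ nodes update together. What we add is Lemma \ref{lem:path}: in either model one node per step is enough, and that node can be named before its trial is drawn. The extensions in \cite{saj} to joint graphs, mixing and finite-time gossiping are not treated.

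\subsection{Paper Organization}

Section \ref{sec:block} proves the contraction estimate. Section \ref{sec:proofs} deduces Theorems \ref{thm:main} and \ref{thm:time}. Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes. Theorem \ref{thm:imp} is proved in Appendix A, independently of the rest.

\subsection*{Notation and Terminologies}

An arc $(u,v)$ has \emph{head} $v$. It \emph{enters} a set $L$ if $u\notin L$ and $v\in L$. The \emph{blocks} are the time intervals $I_b=\{bd,\dots,bd+d-1\}$, $b\ge0$. Numbered references to \cite{saj} and \cite{cfn} are to the arXiv versions.

\section{Contraction over Blocks}\label{sec:block}

The following lemma uses nothing about the law of the trials.

\begin{lemma}\label{lem:path}
Suppose (C) or (A) holds. There are independent indicators $\gamma_k$, determined by the graph process and with $\EE[\gamma_k]\ge q$, and $\FF_k$-measurable nodes $v_k$, such that on every sample path and for every $b$,
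\begin{equation}\label{path}
\HH(bd+d)\le\Big(1-\frac12\prod_{k\in I_b}\eta\,\gamma_k\,\chi_{v_k}(k)\Big)\HH(bd).
\end{equation}
\end{lemma}
{\it Proof.} Let $s=bd$. For $0\le j\le d$ define the sets of low and high nodes,
$$
L_j=\big\{i:\ x_i(s+j)-h(s)<\tfrac12\eta^j\HH(s)\big\},\qquad
U_j=\big\{i:\ H(s)-x_i(s+j)<\tfrac12\eta^j\HH(s)\big\}.
$$
They are disjoint, since the two distances add up to $\HH(s)$. From time $s$ on, the distances $x_i-h(s)$ are nonnegative and obey (\ref{alg}), and so do the distances $H(s)-x_i$. Thus in one step every node keeps at least $\eta$ times its own distance, and an updating node gets at least $\eta$ times the distance of any neighbor. Hence:
\begin{itemize}
\item[$(*)$] $L_{j+1}\subseteq L_j$, and a node that updates at time $s+j$ with a neighbor outside $L_j$ is outside $L_{j+1}$. The same holds for the sets $U_j$.
\end{itemize}
If $L_d$ or $U_d$ is empty, then $\HH(s+d)\le(1-\eta^d/2)\HH(s)$. Call the block \emph{good} if $\gamma_k\chi_{v_k}(k)=1$ for all $k\in I_b$. For any other block, (\ref{path}) only says that $\HH$ does not increase. So it suffices to choose $\gamma_k$ and $v_k$, for $k=s+j$ with $0\le j<d$, so that a good block empties one of the two sets.

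\smallskip
\noindent{\it Case (C).} Let $\gamma_k$ indicate that $\mathrm G_k$ has a root. Let $v_k$ be the smallest head of an arc of $\mathrm G_k$ that enters $L_j$ or enters $U_j$, with $v_k=1$ if there is no such arc. Suppose the block is good and both sets stay nonempty. At each step a root lies outside one of them, and a path from the root enters that set, so such an arc exists. By $(*)$, $|L_j|+|U_j|$ drops at each step. Then $|L_d|+|U_d|\le n-d=1$, a contradiction.

\smallskip
\noindent{\it Case (A).} Number the nodes by increasing distance from a root of the basic graph, so that each $i\ge2$ has an arc $(u_i,i)\in\mathcal E^\dag$ with $u_i<i$. Let $v_k=j+2$, and let $\gamma_k$ indicate that $(u_{j+2},j+2)\in\mathrm E_k$. These arcs are deterministic, so (A) applies to the $\gamma_k$. Node $1$ lies outside $L_0$ or $U_0$, say $L_0$. In a good block, $(*)$ shows by induction on $j$ that the nodes $1,\dots,j+1$ lie outside $L_j$. Hence $L_d=\emptyset$. \hfill$\square$

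\medskip
We now take expectations. Conditions (C) and (A) make sense for finite sequences of graphs, and they pass to deterministic subsequences.

\begin{proposition}\label{prop:mean}
Consider $md$ steps of (\ref{alg}) over graphs satisfying (C) or (A). In place of the assumption on the trials, suppose only that $\PP(\chi_i(k)=1\mid\FF_k)\ge p_k$ for all $i$ and all $k<md$, with constants $p_k\ge0$. Then
$$
\EE[\HH(md)]\le\HH(0)\prod_{b<m}\Big(1-\frac12\prod_{k\in I_b}\eta\,q\,p_k\Big).
$$
\end{proposition}
{\it Proof.} Since $v_k$ is $\FF_k$-measurable, $\EE[\chi_{v_k}(k)\mid\FF_k]\ge p_k$. All $\gamma_k$ are $\FF_0$-measurable. Conditioning (\ref{path}) in turn on $\FF_{bd+d-1},\dots,\FF_{bd}$, and then on $\FF_0$, gives
$$
\EE[\HH(bd+d)\mid\FF_0]\le\Big(1-\frac12\prod_{k\in I_b}\eta\,\gamma_k\,p_k\Big)\EE[\HH(bd)\mid\FF_0].
$$
Iterate over $b<m$, and then take the expectation of the product, using the independence of the $\gamma_k$ and $\EE[\gamma_k]\ge q$. \hfill$\square$

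\begin{remark}
Neither (C) nor (A) makes $\gamma_k$ independent of $x(k)$. This is why the graphs are held fixed until the last line.
\end{remark}

\section{Connectivity-Independent and Arc-Independent Graphs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}: Convergence}

Fix $k$. Let $T$ be the set of times $t<k$ at which some node updates, and condition on the value of $T$. This does not change the law of the graph process. For $t\in T$, the conditioning event is the intersection of an event in $\FF_t$, the event that some node updates at time $t$, and an event about later trials. Since $\FF_t$, the trials at time $t$, and the later trials are independent,
$$
\PP\big(\chi_i(t)=1\mid\FF_t,T\big)=\frac{P_t}{\pi_t}\ge\frac1n\qquad(t\in T),
$$
where $\pi_t\le nP_t$ is the union bound.

The state does not move at times outside $T$. So $x(k)$ results from $|T|$ steps of (\ref{alg}) over the subsequence $(\mathrm G_t)_{t\in T}$, and the history of this shorter run before its step at time $t$ is contained in $\FF_t$. Apply Proposition \ref{prop:mean}, with every $p$ equal to $1/n$, to its $\lfloor|T|/d\rfloor$ complete blocks:
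$$
\EE[\HH(k)\mid T]\le(1-c)^{\lfloor|T|/d\rfloor}\,\HH(0)\le2(1-c/d)^{|T|}\,\HH(0).
$$
The second inequality holds because $\frac12\le1-c\le(1-c/d)^d$. Each $t<k$ lies in $T$ independently with probability $\pi_t$, so
$$
\EE[\HH(k)]\le2\,\HH(0)\prod_{t<k}(1-c\pi_t/d)\le2e^{-cS_k/d}\,\HH(0).
$$
This is (\ref{rate}).

If $\sum_kP_k=\infty$, then $S_k\to\infty$ because $\pi_k\ge P_k$. The limit of the non-increasing sequence $\HH(k)$ then has mean zero, so it vanishes a.s. The converse is Theorem \ref{thm:imp}(i). Finally, by Markov's inequality,
\begin{equation}\label{markov}
\Tc(\epsilon)\le k\quad\text{whenever}\quad\EE[\HH(k)]\le\epsilon^2\HH(0)\ \text{ for all }x^0,
\end{equation}
so (\ref{rate}) gives (\ref{time}). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:time}: Computation Time}

Only a comparison of constants remains.

\smallskip
\noindent(i) Apply Proposition \ref{prop:mean} to the original run, with $p_k=P_k$. By monotonicity,
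$$
\prod_{k\in I_b}\eta qP_k\ge(q\eta)^{d^2}P_{(b+1)d^2}^{\,d}.
$$
Every $M$ in the stated set therefore satisfies $\EE[\HH(Md)]\le\epsilon^2\HH(0)$, and (\ref{markov}) applies.

\smallskip
\noindent(ii) Let $\ell=|\mathcal E^\dag|$. Then $A=1-(2c)^\ell\ge\frac12$, so $\log(1/A)\le(1-A)/A\le2(2c)^\ell$. Since $n/A\ge2$,
$$
R=\frac{d\ell}{\log(1/A)}\log\frac{n}{A\epsilon^2}\ \ge\ \frac{\ell}{4(2c)^{\ell-1}}\cdot\frac dc\log\frac2{\epsilon^2}.
$$
As $2c\le\frac12$, the first factor on the right is at least $1$ when $\ell\ge2$. It equals $\frac14$ when $\ell=1$. Both claims follow from (\ref{time}). \hfill$\square$

\section{Examples}\label{sec:ex}

\noindent{\bf Example 1} [Rare Updates]. Let $n\ge3$ and $P_k=1/(k+2)$, and take any deterministic sequence of quasi-strongly connected graphs, whose roots may change at every step. Theorem \ref{thm:main} gives global a.s.\ consensus, although $\sum_kP_k^{n-1}<\infty$.

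\medskip
\noindent{\bf Example 2} [A Single Arc]. We show that $4R$ cannot be replaced by $R$ in Theorem \ref{thm:time}(ii). Let $n=2$, $\mathrm E_k=\mathcal E^\dag=\{(1,2)\}$ and $a_{21}(k)=a_{22}(k)=\eta=\frac12$. Then (A) holds with $q=0.99$, and $A=0.7525$ satisfies $A^5<\frac14$. Take $\epsilon=2^{-r}$. Since also $e^{3/2}<5$, we can fix an integer $r$ so large that
$$
R=\frac{r\log4+\log(2/A)}{\log(1/A)}<5r\qquad\text{and}\qquad(5e^{-3/2})^r>e\sqrt r .
$$
Let $P_k=5r/(2K)$ for all $k$, where $K$ is a large integer. As $K\to\infty$ we have $S_K\to5r$, so $\inf\{k:S_k\ge R\}\le K$ for large $K$.

On the other hand, $\HH(K)=2^{-N}\HH(0)$, where $N$ counts the updates of node $2$ before time $K$. The variable $N$ is binomial with mean $5r/2$. The Poisson limit and the bound $r!\le e\sqrt r\,(r/e)^r$ give
$$
\PP\big(\HH(K)\ge\epsilon\HH(0)\big)\ge\PP(N=r)\ \longrightarrow\ e^{-5r/2}\frac{(5r/2)^r}{r!}\ge2^{-r}\,\frac{(5e^{-3/2})^r}{e\sqrt r}>\epsilon .
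$$
Since $\HH$ is non-increasing, $\Tc(\epsilon)>K$ for large $K$, and the bound with $R$ fails.

The derivation of that bound in \cite[Section 3.3]{saj} uses an estimate of the form $\EE[A^Z]\le A^{\EE[Z]}$, whereas Jensen's inequality goes the other way. The threshold for convergence is not affected.

\section{Conclusions}\label{sec:con}

Under the standing assumptions and either (C) or (A), a block of $n-1$ steps contracts the range of the states once each step supplies one graph event and one update by a designated node. Counting only the steps at which some node updates turns this into the threshold $\sum_kP_k=\infty$ and an explicit rate, for both models at once. The time bounds of \cite{saj} follow by comparing constants, with a necessary correction when the basic graph is a single arc.

\section*{Appendix A. Proof of Theorem \ref{thm:imp}}

Part (i) is argued as in \cite{saj}, and so is the reduction of (ii) and (iii) to finitely many updates.

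\smallskip
\noindent(i) Let $\HH(0)>0$, and choose one node with state $h(0)$ and one with state $H(0)$. As long as neither updates, $\HH$ stays equal to $\HH(0)$. Hence
$$
\PP\big(\HH(l)=\HH(0)\big)\ge\prod_{i<l}(1-P_i)^2 .
$$
If $\sum_kP_k<\infty$, the infinite product is positive, so consensus fails with positive probability. If $k$ belongs to the stated set, the product is at least $\epsilon$ for $l=k$, and so exceeds $\epsilon$ for all $l<k$. Thus $\Tc(\epsilon)\ge k$.

\smallskip
\noindent(ii) The total number of updates has finite mean $n\sum_kP_k$, so it is a.s.\ finite. Hence $x(k)=Wx^0$ for all large $k$, with a random matrix $W$ that does not depend on $x^0$. Consensus occurs exactly when $x^0$ lies in the random subspace $Y=\{y:Wy\text{ is a constant vector}\}$. With $p=\PP(Y=\mathbb R^n)$, its probability is
$$
p+\PP\big(x^0\in Y,\ Y\ne\mathbb R^n\big).
$$
Proper subspaces are Lebesgue null, so by Fubini's theorem the second term vanishes for almost all $x^0$.

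\smallskip
\noindent(iii) The matrix of each step is strictly diagonally dominant, hence invertible, and it fixes the constant vectors. It therefore maps nonconstant vectors to nonconstant vectors. There are a.s.\ only finitely many updates, so $\HH(k)$ is eventually a positive constant. \hfill$\square$

\end{document}
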